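# When Is Attention-Logit Growth Harmless? Collapse and a Sharp Threshold in a Muon Retrieval Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of Muon represents low-precision FlashAttention by a persistent rank-one gradient error. In a retrieval model with population gradients, zero momentum and an exactly symmetric initialization, it proves that the logits grow quadratically while the loss still converges to its optimum. We determine, in the same model, how far this convergence survives perturbations of the initialization.

First, it does not survive quadratic growth. For all but countably many learning rates, almost every perturbation direction, and a set of sizes $\rho$ of logarithmic density one at zero, the excess loss falls to order $1/\log(1/\rho)$. Then, in one step, attention collapses permanently onto a query-independent ranking of the tokens.

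Second, for nonincreasing error magnitudes that decay polynomially more slowly than $1/n$, we find a sharp threshold. It lies at an excess logit of $2\chi\sqrt{d_h}\,n\log n$ at step $n$, where $d_h$ is the head dimension and $\chi$ is the alignment of the query and key errors. Strictly below it, all nearby initializations converge. Strictly above it, for all but countably many learning rates, arbitrarily close initializations collapse. Without the error, all nearby initializations converge.

## 1 Introduction

Large attention logits are a recurring problem in training with Muon [2, 3]. The paper [1] traces their late growth to rounding in FlashAttention, which adds a persistent, nearly rank-one error to the query and key gradients. In a retrieval model with this error, it proves that the excess maximum logit grows as $n^2$ and that the loss nevertheless converges to its infimum. This supports the view in [1] that excess growth and training collapse are separate phenomena.

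The proof starts from an initialization that treats all token types exactly alike, and the dynamics never break this symmetry. We keep the model, including its population gradients and zero momentum, and ask three questions:

1. *How can a logit shift that the softmax ignores affect the loss?*
2. *Does convergence survive a small perturbation of the initialization?*
3. *What is the fastest excess growth compatible with robust convergence?*

The first question is answered by a quantity that vanishes under exact symmetry: a score bias attached to each key type. A large common query vector multiplies the effective step size for this bias. Eventually, every attempt to correct the bias overshoots by more than the bias itself.

The answer to the second question is no. For all but countably many learning rates, a typical small perturbation produces a third stage after the two described in [1] (Theorem 1). In a single step, the loss jumps from nearly optimal to worse than its initial value, and it never recovers. The maximum logit retains its quadratic asymptotics, so those asymptotics cannot distinguish a successful run from a failed one.

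For the third question, we let the error decay slowly and monotonically. We prove matching stability and collapse results around the growth rate $2\chi\sqrt{d_h}\,n\log n$ (Theorem 2), with the same countable exception in the collapse result. The constant does not depend on the vocabulary size, context length, readout temperature or learning rate.

The theorem of [1] is correct as stated. Our results show that its convergence guarantee can be made robust up to this threshold, but not beyond it.

## 2 Preliminaries

**The retrieval task** is that of [1, Section 4]. There are $M\ge2$ token types, with context embeddings $c_i\in\mathbb R^d$ and query embeddings $z_i\in\mathbb R^d$. A prompt consists of a query $z_y$, with $y$ uniform, and $T\ge2$ context tokens. The context tokens are independent and uniform, conditioned on $c_y$ appearing.

The trainable matrices are $W_Q,W_K\in\mathbb R^{d_h\times d}$. The logit of a context token $c_i$ is $(W_Qz_y)^\top W_Kc_i$, and the softmax uses the scale $\tau=d_h^{-1/2}$. If $\pi_i$ is the total attention mass on type $i$, the fixed values and readout of [1] give the population loss
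$$\mathcal L=\mathbb E\Big[\log\sum_{i=1}^Me^{\lambda\pi_i}-\lambda\pi_y\Big],\qquad \mathcal L^\star=\inf\mathcal L=\log\big(1+(M-1)e^{-\lambda}\big),$$
where $\lambda>0$. We write $\Pi=I-\mathbf 1\mathbf 1^\top/M$ and $\mathcal H=\mathbf 1^\perp\subset\mathbb R^M$. Norms are Euclidean or Frobenius.

**Muon** has a constant learning rate $\eta>0$, no momentum and no weight decay. It subtracts $\eta\,\mathrm{NS5}(G)$ from each matrix, where $G$ is the supplied gradient. The map NS5 divides $G$ by $\|G\|+\varepsilon_{\rm NS}$, with $\varepsilon_{\rm NS}>0$, and applies $\psi_5=\psi^{\circ5}$ to the singular values. Here
$$\psi(t)=3.4445\,t-4.7750\,t^3+2.0315\,t^5,\qquad \alpha:=\psi_5'(0)=3.4445^5.$$

The following assumptions are those of [1], except that the error magnitude may vary with time.

**Assumption 1 (Embeddings).** *We have $c_i=\sigma_{\rm com}\bar x+\sigma_{\rm type}e_{c,i}$ and $z_i=\sigma_{\rm com}\bar x+\sigma_{\rm type}e_{z,i}$, with $\sigma_{\rm com},\sigma_{\rm type}>0$ and $\|\bar x\|=1$. The matrices $U_c=[e_{c,i}]_i$ and $U_z=[e_{z,i}]_i$ have columns orthogonal to $\bar x$, and $U_c^\top U_c=U_z^\top U_z=\Pi$.*

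**Assumption 2 (Aligned initialization).** *The matrices $\Phi_Q,\Phi_K$ satisfy $\Phi_Q^\top\Phi_Q=U_zU_z^\top$, $\Phi_K^\top\Phi_K=U_cU_c^\top$ and $\Phi_QU_z=\Phi_KU_c=:\Phi$. The aligned initialization is $W^\circ=(u_0\Phi_Q,u_0\Phi_K)$, with $u_0>0$.*

**Assumption 3 (Rank-one error).** *The gradients supplied at step $n$ are*
$$G_Q=\nabla_{W_Q}\mathcal L-\Gamma_n\hat k\bar x^\top,\qquad G_K=\nabla_{W_K}\mathcal L-\Gamma_n\hat q\bar x^\top.$$
*The unit vectors $\hat k,\hat q$ are orthogonal to the columns of $\Phi$, and $\chi=\hat k^\top\hat q>0$. The sequence $\Gamma_n\ge0$ is nonincreasing, with limit $\Gamma_\infty$.*

We call the run from $W^\circ$ the *aligned run*. Its *excess logit* $\Delta_n$ is its maximum logit minus that of the aligned run without error. For $\Gamma_n\equiv\Gamma>0$, [1, Theorem 1] proves that
$$\mathcal L_n\to\mathcal L^\star,\qquad \Delta_n\sim\sigma_{\rm com}^2\chi\kappa_\Gamma^2(\eta n)^2,\qquad\text{where }\kappa_\Gamma=\psi_5\Big(\frac{\Gamma}{\Gamma+\varepsilon_{\rm NS}}\Big).$$
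Related work is discussed in Appendix A.

## 3 A Common Logit Shift Destabilizes the Column Bias

**Exact reduced dynamics.** For arbitrary parameters, put
$$A=W_Q\bar x,\quad Q=W_QU_z,\quad K=W_KU_c,\quad \kappa=\tau\sigma_{\rm type}^2,\quad \nu=\sigma_{\rm com}/\sigma_{\rm type}.$$
The *state* $(A,Q,K)$ ranges over all triples with $Q\mathbf 1=K\mathbf 1=0$. Up to a constant in each row, the scaled scores of query types against context types form the matrix
$$S=\kappa Q^\top K+\mathbf 1b^\top,\qquad b=\kappa\nu K^\top A\in\mathcal H.\tag{1}$$
We call $b$ the *column bias*.

Write $\mathcal L=F(S)$ and $D=\nabla F(S)$, so that $D\mathbf 1=0$. Set $\bar D=\Pi D$ and $\mathsf c=D^\top\mathbf 1$. The chain rule gives
$$G_Q=(\kappa\nu K\mathsf c-\Gamma_n\hat k)\bar x^\top+\kappa K\bar D^\top U_z^\top,\qquad G_K=\kappa(Q\bar D+\nu A\mathsf c^\top)U_c^\top-\Gamma_n\hat q\bar x^\top.\tag{2}$$
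By Lemma 1 in Appendix B.1, $\eta\,\mathrm{NS5}(G)=\mathcal P(G)G$ for a positive definite matrix $\mathcal P(G)$. With $P_Q=\mathcal P(G_Q)$ and $P_K=\mathcal P(G_K)$, the next state is
$$A^+=A+P_Q(\Gamma_n\hat k-\kappa\nu K\mathsf c),\quad Q^+=Q-\kappa P_QK\bar D^\top,\quad K^+=K-\kappa P_K(Q\bar D+\nu A\mathsf c^\top).\tag{3}$$

**The aligned run.** We measure excess growth by
$$\vartheta_n=\frac{\Delta_n}{\chi\sqrt{d_h}\;n\log n}.$$

**Proposition 1 (Aligned run).** *The aligned run has state $(a_n\hat k,u_n\Phi,u_n\Phi)$, scores $S=m_n\Pi$ with $m_n=\kappa u_n^2$, and $D=-g_n\Pi$. With $p=\alpha\eta/(\Gamma_\infty+\varepsilon_{\rm NS})$,*
$$u_{n+1}-u_n\sim p\kappa g_nu_n,\quad m_n\sim\log n,\quad g_n\sim\frac1{2p\kappa\,n\log n},\quad a_{n+1}-a_n\asymp\Gamma_n\lesssim\frac{a_n}n.$$
*Let $P_n^\circ$ be its matrix $P_K$, and define*
$$s_n=2\kappa^2\nu^2g_na_n^2\,\hat k^\top P_n^\circ\hat k\;\asymp\;g_na_n^2.$$
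*If $\Gamma_\infty>0$, then $s_n\asymp\vartheta_n\asymp n/\log n$. If $\Gamma_\infty=0$, then $s_n=(1+o(1))\vartheta_n+o(1)$.*

The number $s_n$ is the effective step size times the curvature for the column bias. To leading order, a small bias is multiplied by $1-s_n$ at each step. This suggests a transition at $s_n=2$. The next two sections establish the transition and determine what follows the instability.

## 4 Quadratic Growth Ends in Permanent Collapse

**Definition 1.** A run *collapses at step $n$* if there is a fixed ranking of the token types with the following property. For every prompt and every step $k\ge n$, the attention mass outside the highest-ranked type present in the context is at most $Te^{-(\log n)^2/2}$. Moreover, this mass tends to zero as $k\to\infty$.

A collapsed head ignores its query. Let $Z=1-(1-1/M)^T$. Each pair consisting of a context and a type occurring in it has probability $M^{-T}/(MZ)$. Hence every query-independent rule for selecting a context token finds the target with probability $1/(MZ)$. The loss of a collapsed run therefore tends to
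$$\mathcal L_{\rm col}=\mathcal L^\star+\lambda\Big(1-\frac1{MZ}\Big),\tag{4}$$
and it is within $O(e^{-(\log n)^2/2})$ of this value from step $n$ onward.

By convexity in $\pi$, $\mathcal L_{\rm col}$ is at least the loss of uniform attention. That loss exceeds $\mathcal L(W^\circ)$ by Lemma 2(b). For the values $M=4$, $T=11$, $\lambda=4$ used in [1, Appendix G], $\mathcal L^\star\approx0.05$ and $\mathcal L_{\rm col}\approx3.01$.

A set $\mathcal R\subset(0,1)$ has *logarithmic density one at zero* if the proportion of $x\in[0,t]$ with $e^{-x}\in\mathcal R$ tends to one as $t\to\infty$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\Gamma_n\equiv\Gamma>0$, and let $\eta$ lie outside a countable set. For every direction $V$ outside a finite union of hyperplanes in parameter space, there is a set $\mathcal R_V$ of logarithmic density one at zero with the following property. For $\rho\in\mathcal R_V$, the run from $W^\circ+\rho V$ has a step*
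$$n(\rho)\sim\frac{\log(1/\rho)}{\log\log(1/\rho)}\qquad(\rho\to0)$$
*for which these statements hold.*

*(i) **Temporary success.** Both $\mathcal L_{n(\rho)-1}-\mathcal L^\star$ and $\inf_k(\mathcal L_k-\mathcal L^\star)$ are $\Theta(1/\log(1/\rho))$.*

*(ii) **Abrupt, permanent failure.** The run collapses at step $n(\rho)$, and $\mathcal L_k\to\mathcal L_{\rm col}$.*

*(iii) **Unchanged logit growth.** Its maximum logit at step $k$ is $(1+o(1))\,\sigma_{\rm com}^2\chi\kappa_\Gamma^2(\eta k)^2$ as $k\to\infty$.*

The proof is in Appendix B.2. Part (i) is a precision lower bound: along these perturbations, reaching excess loss $\epsilon$ even once requires an initialization aligned to $\Omega(1/\epsilon)$ bits. Part (ii) produces column-selective attention. This pattern is observed experimentally in [1], but it cannot occur on the aligned run, where $b=0$.

## 5 The Largest Harmless Growth Rate

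A mitigation may weaken the error without removing it. The next theorem determines how much weakening is needed in this model.

**Theorem 2.** *Let Assumptions 1–3 hold. In (i) and (ii), assume also that $\Gamma_n\ge n^{\gamma-1}$ for some $\gamma>0$ and all large $n$.*

*(i) **Below the threshold.** If $\limsup\vartheta_n<2$, every run starting in some neighborhood of $W^\circ$ satisfies $\mathcal L_n-\mathcal L^\star=O(1/(n\log n))$.*

*(ii) **Above the threshold.** Suppose $\liminf\vartheta_n>2$ and $\eta$ lies outside a countable set determined by the model and the schedule. Then every neighborhood of $W^\circ$ contains a nonempty open set of initializations whose runs collapse.*

*(iii) **Without the error.** If $\Gamma_n\equiv0$, every run starting in some neighborhood of $W^\circ$ satisfies $\mathcal L_n\to\mathcal L^\star$.*

The proofs are in Appendices B.3–B.5. Both sides of the threshold occur. For $\Gamma_n\sim\Gamma\sqrt{(\log n)/n}$, we have $a_n\sim2p\Gamma\sqrt{n\log n}$ and $\vartheta_n\to4\tau\sigma_{\rm com}^2p^2\Gamma^2$. The critical amplitude is therefore
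$$\Gamma=\frac{\varepsilon_{\rm NS}}{\alpha\eta\,\sigma_{\rm com}\sqrt{2\tau}}.$$
Every constant positive error, however small, lies above the threshold. Part (iii) shows that the failure is caused by the error.

## 6 Conclusion

In the retrieval model of [1], excess logit growth and collapse are two stages of one mechanism. The rank-one error enlarges the common query vector, which destabilizes the column bias. A sufficiently large bias then saturates the softmax and suppresses the gradient that could repair it. For the schedules considered, the boundary of robust convergence is $2\chi\sqrt{d_h}\,n\log n$.

These results are asymptotic and concern a prescribed error, population gradients and zero momentum. They do not assert that the language models of [1], which did not collapse within the reported horizon, must eventually do so. We leave open the boundary case $\vartheta_n\to2$, the exceptional learning rates, and whether almost every nearby initialization collapses.

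## A Related Work

**Low-precision attention.** The model, and the invariant family underlying Proposition 1, come from [1]. Qiu and Yao [4] attribute an observed collapse to biased low-rank errors. Xie et al. [5] show experimentally that temporally coherent errors drive a query–key runaway. Chen et al. [6] bound the gradient error caused by nonzero row sums of the score gradient, and give a correction. We address the subsequent dynamical question of when a coherent error destroys convergence.

**Numerical drift and instability.** The closest conceptual precedent is Liu et al. [7]. They prove that cross-entropy rounding can inflate classifier and feature means, and explain the ensuing loss spikes through Adam's effective step size. Zhai et al. [8] connect concentrated attention with instability. To our knowledge, neither the permanent collapse nor the threshold proved here appears in this literature.

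**Proof techniques.** The role of the value 2 is classical and underlies the edge of stability [9]. Wu, Braverman and Lee [10] show that large steps can cause catastrophic divergence under the exponential loss, which resembles the overshoot in Appendix B.4. We use standard invariant-cone arguments [11] in Appendix C.2 and adapt the homogeneity argument of Lyu and Li [12] in Appendix B.5.

## B Proofs of Theorems 1 and 2

### B.1 Notation

Implicit constants may depend on the model, $\eta$, the schedule and $V$, but not on $n$ or $\rho$. We omit the index $n$ when it is clear. A superscript $\circ$ refers to the aligned run.

Let $\delta_n=(\delta A,\delta Q,\delta K)$ be the state minus the aligned state, and put
$$\beta_n(\delta)=\kappa\nu\big(u_n\Phi^\top\delta A+a_n\,\delta K^\top\hat k\big),\qquad |\delta|_n=\|\beta_n(\delta)\|+u_n\|\delta\|.$$
Then $S=m_n\Pi+Y+\mathbf 1b^\top$, where
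$$b=\beta_n(\delta)+\kappa\nu\,\delta K^\top\delta A,\qquad Y=\kappa\big(u_n\Phi^\top\delta K+u_n\,\delta Q^\top\Phi+\delta Q^\top\delta K\big).\tag{5}$$
Write $\operatorname{gap}(b)=\min_{i\ne j}|b_i-b_j|$. The operator $\operatorname{diag}$ extracts a diagonal, and $\operatorname{Diag}$ forms a diagonal matrix. The following lemmas are proved in Appendix D.

**Lemma 1 (The Muon map).** *We have $\eta\,\mathrm{NS5}(G)=\mathcal P(G)G$, where*
$$\mathcal P(G)=\frac\eta{\mathcal N}\,\varphi\Big(\frac{GG^\top}{\mathcal N^2}\Big),\qquad \mathcal N=\|G\|+\varepsilon_{\rm NS},$$
*and $\varphi$ is a polynomial, positive on $[0,1]$, with $\varphi(0)=\alpha$. Consequently, $\mathcal P(G)\asymp I$ for bounded $G$, and $\mathcal P(G)=(\alpha\eta/\mathcal N)I+O(\|G\|^2)$. The maps $\mathcal P$, NS5 and the derivative of NS5 are Lipschitz. Both maps are analytic at $G\ne0$.*

**Lemma 2 (The loss at large margin).**

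*(a) Put $t_{yi}=e^{S_{yi}-S_{yy}}$ for $i\ne y$. Near $t=0$, $F$ is an analytic function of $t$. For some $C_F>0$,*
$$F=\mathcal L^\star+C_F\sum_{y\ne i}t_{yi}+O(\|t\|^2),\qquad D_{yi}=t_{yi}\big(C_F+O(\|t\|)\big).$$

*(b) For $m\ge0$, $\nabla F(m\Pi)=-g\Pi$ with $g=g(m)>0$. As $m\to\infty$, $g=MC_Fe^{-m}(1+O(e^{-m}))$.*

*(c) Let $S=m\Pi+Y+\mathbf 1b^\top$, where $m$ is large, $Y=\Pi Y\Pi$, $b\in\mathcal H$, and $\ell=\|Y\|+\|b\|$ is bounded. Then $F-\mathcal L^\star\asymp g$, and $D/g$ has bounded derivatives in $(Y,b)$ of orders zero, one and two. With $\zeta=b+\frac12\Pi\operatorname{diag}Y$,*
$$\mathsf c/g=2\zeta+O(\ell^2+g\ell),\qquad \bar D/g=-\Pi+\mathcal SY+O(\|\zeta\|+\ell^2+g\ell).$$
*Here $\mathcal S$ is a fixed linear map with $\mathcal SY=\Pi(\mathcal SY)\Pi$ and $\langle Y,\mathcal SY\rangle\ge\|Y\|^2/M$.*

### B.2 Proof of Theorem 1

*Proof.* We combine amplification of the column bias with a criterion for permanent saturation.

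**Step 1. State the two ingredients.** Their proofs are in Appendix C.

**Proposition 2 (Amplification).** *Suppose $\liminf s_n>2$ and $\eta$ lies outside a countable set. There are $\mu\in(1,\liminf s_n-1)$ and positive numbers $\Lambda_n$, for $n\ge n_0$, such that*
$$\Lambda_{n+1}/\Lambda_n=(1+o(1))(s_n-1),\qquad \Lambda_{n+1}\ge\mu\Lambda_n.$$
*For every $V$ outside a finite union of hyperplanes, there are $\epsilon_0,\gamma_0>0$ such that the run from $W^\circ+\rho V$ satisfies the following for all large $n$ and all $\rho>0$.*

*(a) If $\rho\Lambda_n\le\epsilon_0$, then $|\delta_n|_n\le1$.*

*(b) If $\rho\Lambda_{n-1}\le\epsilon_0$, then $\|\delta_n\|\lesssim a_ng_n$ and $\operatorname{gap}(b_n)\ge\gamma_0\rho\Lambda_n$.*

**Proposition 3 (Saturation is permanent).** *Suppose $\liminf s_n>2$. For all large $n$, every run with $\|\delta_n\|<1$ and $\operatorname{gap}(b_n)>(\log n)^2$ collapses at step $n$. Its exact gradient norms are summable over time.*

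Note that $a_ng_n\lesssim1/\log n$, since $a_n\lesssim n$.

**Step 2. Identify the collapsing sizes.** For constant $\Gamma$, Proposition 1 gives $s_n\asymp n/\log n$. Thus $\log(\Lambda_n/\Lambda_{n-1})\sim\log n$ and $\log\Lambda_n\sim n\log n$.

Let $n(\rho)$ be the first $n\ge n_0$ with $\rho\Lambda_n>\epsilon_0$. Then $\log(1/\rho)\sim n(\rho)\log n(\rho)$, which gives the stated asymptotics. Let $\mathcal R_V$ consist of the sufficiently small $\rho$ satisfying
$$\rho\Lambda_{n(\rho)}\ge(\log n(\rho))^3.$$
On the logarithmic axis, the interval $\{\rho:n(\rho)=n\}$ has length $(1+o(1))\log n$. Its excluded part has length $O(\log\log n)$. Hence $\mathcal R_V$ has logarithmic density one at zero. Propositions 2(b) and 3 now give (ii).

**Step 3. Evaluate the loss and the logits.** For large $k<n(\rho)$, Proposition 2(a), equation (5) and Lemma 2(c) give $\mathcal L_k-\mathcal L^\star\asymp1/(k\log k)$. At the finitely many earlier steps, the excess loss stays bounded away from zero as $\rho\to0$, by continuity. From step $n(\rho)$ onward, the loss is close to $\mathcal L_{\rm col}$. This proves (i).

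Finally, the exact gradients are summable and NS5 is Lipschitz. For fixed $\rho$, it follows that
$$W_{Q,k}=\eta\kappa_\Gamma k\,\hat k\bar x^\top+O(1),\qquad W_{K,k}=\eta\kappa_\Gamma k\,\hat q\bar x^\top+O(1).$$
Substitution into the logits proves (iii). ∎

### B.3 Proof of Theorem 2(i)

*Proof.* We construct a region around the aligned run that is invariant at all late steps. Proposition 1 gives
$$\Gamma_\infty=0,\qquad n^\gamma\lesssim a_n\lesssim\sqrt{n\log n},\qquad 0<s_n\le2-\sigma$$
for some $\sigma\in(0,1]$ and all large $n$.

**Step 1. Define the region.** Let $\Pi_\perp=I-\hat k\hat k^\top$, $\tilde Q=\Pi_\perp Q$ and $\tilde K=\Pi_\perp K$. Put
$$w_Q=Q^\top\hat k,\quad w_K=K^\top\hat k,\quad B=\tilde Q-\tilde K,\quad \tilde Y=\kappa\tilde Q^\top\tilde K-m\Pi,\quad \tilde\zeta=b+\tfrac12\Pi\operatorname{diag}\tilde Y.$$
The region is
$$\|\delta A\|+\|w_Q\|\le C_0u,\qquad \|B\|\le\varrho^{3/4}u,\qquad \|\tilde Y\|\le\varrho,\qquad \|\tilde\zeta\|\le\varrho^{3/2}.\tag{6}$$
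We choose $C_0$ first, then a small $\varrho<1$, and then a large starting step. Implicit constants do not depend on $\varrho$. Every $o(1)$ below is uniform over (6), so it can be made smaller than $\varrho^2$.

**Step 2. Preserve the first bound.** In (6), $\|b\|\le2\varrho$ and
$$\|\tilde Q\|^2+\|\tilde K\|^2=\|B\|^2+2\operatorname{tr}(\tilde Q^\top\tilde K)\lesssim u^2.$$
The identity $b/(\kappa\nu)=\tilde K^\top\delta A+(a+\hat k^\top\delta A)w_K$ gives $\|w_K\|\lesssim(1+C_0)u^2/a$. Hence $Y=\tilde Y+\kappa w_Qw_K^\top=\tilde Y+o(1)$.

For large $n$, we therefore have $\|K\|\lesssim u$ and $\|D\|\lesssim g$, with constants independent of $C_0$. By (2), $\|G_Q-G_Q^\circ\|\lesssim ug$. The increments of $\delta A$ and $w_Q$ are thus $O(ug)=O(u^+-u)$. Taking $C_0$ larger than the resulting constant preserves the first bound.

**Step 3. Preserve the bounds on $B$ and $\tilde Y$.** Lemma 2(c) gives
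$$\bar D=g\big(-\Pi+\mathcal S\tilde Y+O(\varrho^{3/2})\big),\qquad \mathsf c=2g\big(\tilde\zeta+O(\varrho^2)\big).$$
Both supplied gradients are $O(a/n)$. Hence $P_Q$ and $P_K$ each equal a scalar $p+o(1)$ times $I$, plus a matrix of size $O(a^2/n^2)$. The latter contributes $O(a^3g/n^2)=o(g)$ to the updates of $Q$ and $K$.

Set $h=p\kappa g$. Since $\|\Pi_\perp A\mathsf c^\top\|\lesssim\varrho^{3/2}ug$, projecting (3) yields
$$\tilde Q^+=\tilde Q+h\tilde K(\Pi-\mathcal S\tilde Y)^\top+O(\varrho^{3/2}hu),\qquad \tilde K^+=\tilde K+h\tilde Q(\Pi-\mathcal S\tilde Y)+O(\varrho^{3/2}hu).$$
Subtracting gives $B^+=(1-h)B+O(\varrho hu)$. For small $\varrho$, this preserves the second bound.

Each of $\kappa\tilde Q^\top\tilde Q$ and $\kappa\tilde K^\top\tilde K$ equals $m\Pi+O(\varrho^{3/4}m)$. Their sum satisfies the sharper estimate
$$\kappa(\tilde Q^\top\tilde Q+\tilde K^\top\tilde K)=2m\Pi+\tilde Y+\tilde Y^\top+\kappa B^\top B=2m\Pi+O(\varrho^{3/2}m).$$
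Multiply the two updates and subtract $m^+\Pi$, using $m^+-m=(2+o(1))hm$. This gives
$$\tilde Y^+=\tilde Y-2hm\,\mathcal S\tilde Y+O(\varrho^{3/2}hm).$$
Since $hm\to0$ and $\langle\tilde Y,\mathcal S\tilde Y\rangle\ge\|\tilde Y\|^2/M$, we obtain
$$\|\tilde Y^+\|\le(1-hm/M)\varrho+O(\varrho^{3/2}hm)\le\varrho.$$

**Step 4. Preserve the bound on $\tilde\zeta$.** We use the exact identity
$$b^+-b=\kappa\nu\big[(K^+-K)^\top A+(K^+)^\top(A^+-A)\big].\tag{7}$$
By (3), its right side is $-\kappa^2\nu^2(A^\top P_KA)\mathsf c+O(ua/n)$, where $A^\top P_KA=(p+o(1))a^2$. Also, $\tilde Y^+-\tilde Y=O(1/n)$.

Both error terms are $o(s)$, because $s\asymp a^2/(n\log n)$ and $a\gtrsim n^\gamma$. Therefore
$$\tilde\zeta^+=(1-s)\tilde\zeta+O(\varrho^2s).$$
Since $|1-s|\le1-\sigma s/2$, the last bound is preserved for small $\varrho$.

At the chosen starting step, the aligned state lies in the interior of (6). By continuity, so does every run from a sufficiently small neighborhood of $W^\circ$. These runs remain in (6), where Lemma 2(c) gives $\mathcal L_n-\mathcal L^\star=O(g_n)$. ∎

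### B.4 Proof of Theorem 2(ii)

*Proof.* Proposition 1 gives $\liminf s_n>2$. Fix a direction $V$ as in Proposition 2, and retain the definition of $n(\rho)$ from Appendix B.2.

The hypotheses of Proposition 3 are open conditions on the initialization. It therefore suffices to meet them for a sequence $\rho\to0$. We construct one such $\rho$ for every large $n$.

**Step 1. Treat large $s_n$.** If $s_n>(\log n)^4$, take $\rho=\epsilon_0/\Lambda_n$. Proposition 2(b) gives $\operatorname{gap}(b_{n+1})\gtrsim(\log n)^4$ and $\|\delta_{n+1}\|=o(1)$, as required.

**Step 2. Otherwise, approximate the nonlinear update.** Suppose $s_n\le(\log n)^4$. Set $n_*=n-\lceil\log n\rceil$. For $n_*\le k\le n$, we have $a_k=n^{1/2+o(1)}$, $g_k=n^{-1+o(1)}$ and $\Gamma_k\le n^{-1/2+o(1)}$.

Consider a state at such a step with $\|\delta_k\|\le n^{-1/3}$ and $\|b\|\le\sqrt{\log n}$. Equation (5) gives $\|Y\|\le n^{-1/3+o(1)}$. By Lemma 2(a,b), $\|D\|\le n^{-1+o(1)}$ and
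$$\mathsf c_i=\sum_{j\ne i}(D_{ji}-D_{ij})=\frac{2g_k}M\sum_j\sinh(b_i-b_j)+O(n^{-4/3+o(1)}).$$
The supplied gradients of this run and the aligned run have norm at most $n^{-1/2+o(1)}$. Hence the same bound holds for both state increments, for $\delta_{k+1}-\delta_k$, and for $P_K-P_k^\circ$. Equations (3) and (7) give
$$b_i^+=b_i-\frac{s_k}M\sum_j\sinh(b_i-b_j)+O(n^{-1/3+o(1)}).$$

The derivative of $x\mapsto\sum_j\sinh(x-b_j)$ is at least $M$. It is also at least $\cosh(\|b\|/(2\sqrt M))$, since $\max_jb_j-\min_jb_j\ge\|b\|/\sqrt M$. The mean value theorem therefore yields
$$\operatorname{gap}(b^+)\ge\Big(s_k\max\Big\{1,\frac1M\cosh\frac{\|b\|}{2\sqrt M}\Big\}-1\Big)\operatorname{gap}(b)-o(1).\tag{8}$$

**Step 3. Choose the perturbation size.** Let $\bar\rho=\epsilon_0/\Lambda_{n_*}$. For $0<\rho\le\bar\rho$, we have $n(\rho)>n_*$, and $\|b_k\|=O(1)$ for $n_*\le k<n(\rho)$.

If $n(\rho)\le n$, then at step $n(\rho)$ the gap is at least $\gamma_0\epsilon_0$ and $\|\delta\|\le n^{-1/2+o(1)}$. From then on, as long as $k\le n$ and $\|b_k\|\le\sqrt{\log n}$, Step 2 keeps $\|\delta_{k+1}\|\le n^{-1/2+o(1)}$. By (8), each such step multiplies the gap by at least $\mu$.

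Now consider the continuous function $f(\rho)=\max_{n_*\le k\le n}\|b_k\|$. We have $f(0)=0$. We also have $f(\bar\rho)>\sqrt{\log n}$. Otherwise, since $n(\bar\rho)=n_*+1$, the gap at step $n$ would be at least $\gamma_0\epsilon_0\mu^{\lceil\log n\rceil-1}>2\sqrt{\log n}$, which is impossible.

Choose $\rho\in(0,\bar\rho)$ with $f(\rho)=\sqrt{\log n}$, and let $k$ attain the maximum. Then $k\ge n(\rho)$, so (8) gives
$$\operatorname{gap}(b_{k+1})\gtrsim\exp\Big(\tfrac12\sqrt{(\log n)/M}\Big),\qquad \|\delta_{k+1}\|=o(1).$$
Proposition 3 applies. In both cases, the chosen $\rho$ tends to zero as $n\to\infty$. ∎

### B.5 Proof of Theorem 2(iii)

*Proof.* Write $\omega=(A,Q,K)$, $\mathcal E=\mathcal L-\mathcal L^\star$ and $\underline m=\min_{y\ne i}(S_{yy}-S_{yi})$. The matrix $S$ is a homogeneous quadratic function of $\omega$. For large $\underline m$, we thus have $\|\omega\|\ge1$, and Lemma 2(a) gives
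$$\mathcal E\asymp e^{-\underline m},\qquad \|\nabla\mathcal E\|\lesssim\|\omega\|\mathcal E,\qquad \|\nabla^2\mathcal E\|\lesssim\|\omega\|^2\mathcal E,$$
$$-\langle\nabla\mathcal E,\omega\rangle=2\sum_{y\ne i}D_{yi}(S_{yy}-S_{yi})\gtrsim\underline m\,\mathcal E.$$

Suppose also that $\|\omega\|^2\mathcal E$ is small. Update (3) is then a gradient step with a preconditioner comparable to $I$. It changes $S$ by $O(\|\omega\|^2\mathcal E)$, so the Hessian bound holds along the whole step. Taylor's theorem gives $\mathcal E^+\le\mathcal E-c_1\|\nabla\mathcal E\|^2$ for some $c_1>0$.

With $z=\|\nabla\mathcal E\|/\|\omega\|$, it follows that
$$\mathcal E^+\le\mathcal E(1-c_2\underline m z),\qquad \|\omega^+\|^2\le\|\omega\|^2(1+Cz),$$
for constants $c_2,C>0$. For large $\underline m$, neither $\mathcal E$ nor $\|\omega\|^2\mathcal E$ increases. Since $\mathcal E\asymp e^{-\underline m}$ before and after each step, the margin stays large and both conditions persist.

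Moreover, $\|\nabla\mathcal E\|^2\gtrsim\mathcal E^2/\|\omega\|^2\ge\mathcal E^3$, so $\mathcal E\to0$. On the aligned run, $\underline m\to\infty$ and $\|\omega\|^2\mathcal E\to0$. Continuity at one sufficiently late step supplies the required neighborhood. ∎

## C Proofs of Supporting Propositions

### C.1 Proof of Proposition 1

*Proof.* At the state $(a\hat k,u\Phi,u\Phi)$, we have $\Phi^\top\Phi=\Pi$, $b=\mathsf c=0$ and $D=-g\Pi$. Equation (2) gives
$$G_QG_Q^\top=\Gamma_n^2\hat k\hat k^\top+\kappa^2u^2g^2\Phi\Phi^\top,$$
and $G_KG_K^\top$ has the same form with $\hat q$. The two gradients share a normalization $\mathcal N_n$. By Lemma 1, the state keeps its form, $W_K\bar x=a_n\hat q$, and
$$u^+=u+p_n\kappa gu,\qquad a^+=a+\eta\psi_5(\Gamma_n/\mathcal N_n),\qquad p_n=\frac\eta{\mathcal N_n}\varphi\Big(\frac{\kappa^2u^2g^2}{\mathcal N_n^2}\Big).$$

Since $ug$ and $\Gamma_n$ are bounded, $p_n\asymp1$ and $a^+-a\asymp\Gamma_n$. Monotonicity of the schedule gives $a_n\gtrsim n\Gamma_n$. Positivity of $g$ rules out a finite limit for $u_n$. Hence $ug\to0$, $p_n\to p$, and $m^+-m\sim2p\kappa mg\to0$.

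By Lemma 2(b), the increments of $e^{m_n}/m_n$ tend to $2p\kappa MC_F$. This gives the asymptotics of $m_n$ and $g_n$.

The aligned maximum logit is $\sigma_{\rm com}^2\chi a_n^2+(1-1/M)m_n/\tau$. Since $\tau\sigma_{\rm com}^2=\kappa\nu^2$,
$$\vartheta_n=\frac{\kappa\nu^2a_n^2}{n\log n}+o(1).$$
If $\Gamma_\infty>0$, then $a_n\asymp n$. If $\Gamma_\infty=0$, then $P_n^\circ\to pI$, so $s_n\sim\kappa\nu^2a_n^2/(n\log n)$. These prove the remaining claims. ∎

### C.2 Proof of Proposition 2

*Proof.* Here $\sqrt{n\log n}\lesssim a_n\lesssim n$. Let $\mathcal J_n$ be the Jacobian of update (3) at the aligned state.

**Step 1. Expand one update.** Suppose $|\delta|_n\le1$. By (2), (5) and Lemma 2(c), the linear parts of the changes in $G_Q$ and $G_K$ are, respectively,
$$O(ug|\delta|_n)\qquad\text{and}\qquad \kappa\nu a\,\hat k\,\delta\mathsf c^\top U_c^\top+O(ug|\delta|_n),$$
where
$$\delta\mathsf c=2g\beta_n(\delta)+O(gu\|\delta\|+g^2|\delta|_n).$$
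The remainders are $O(ag|\delta|_n^2)$. Since NS5 has a Lipschitz derivative, $ag\to0$ and $|\cdot|_{n+1}\lesssim a\|\cdot\|$, the true next deviation satisfies
$$\|\delta^+-\delta\|\lesssim ag|\delta|_n,\qquad |\delta^+-\mathcal J_n\delta|_{n+1}\lesssim s_n|\delta|_n^2.\tag{9}$$

Differentiate $\mathcal P(G_K)G_KU_c$, using $\|G_K^\circ U_c\|\lesssim ug$. This shows that
$$\mathcal J_n\delta=\delta-\big(0,\,0,\,\kappa\nu aP_n^\circ\hat k\,\delta\mathsf c^\top\big)+O(ug|\delta|_n).$$
Put $x=u_n\|\delta\|$ and $y=\|\beta_n(\delta)\|$, and let $x^+,y^+$ be the corresponding quantities for $\mathcal J_n\delta$. Substitute the last display into $\beta_{n+1}$, using $u^+/u=1+O(g)$ and $a^+/a=1+O(1/n)$. For all $\delta$, by linearity,
$$x^+\le x+\epsilon_n(x+y),\qquad \|\beta_{n+1}(\mathcal J_n\delta)-(1-s_n)\beta_n(\delta)\|\le s_n(Cx+\epsilon_ny),\tag{10}$$
where $\epsilon_n=O(uag+u/a)\to0$.

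**Step 2. Construct the expanding solutions.** Choose $\mu\in(1,\liminf s_n-1)$, a small $\theta\in(0,1)$, and a large $n_0$. For $n\ge n_0$ and $x\le\theta y$ with $y>0$, (10) gives
$$y^+\ge\mu y,\qquad x^+/y^+\le(x/y+2\epsilon_n)/\mu.$$
Thus the cones $x\le\theta y$ and $x\le\theta y/2$ are invariant. Along every nonzero linear orbit inside them, $x/y\to0$.

For $v\in\mathcal H$, let $\delta_n^v$ be the linear orbit starting from
$$\delta_{n_0}^v=\big(0,\,0,\,\hat kv^\top/(\kappa\nu a_{n_0})\big).$$
It has $\beta_{n_0}=v$ and lies in the smaller cone when $n_0$ is large.

For a permutation matrix $\Sigma$, the matrix $O_\Sigma=\Phi\Sigma\Phi^\top+I-\Phi\Phi^\top$ is orthogonal and fixes $\hat k$ and $\hat q$. Consider the transformation
$$(A,Q,K)\mapsto(O_\Sigma A,\;O_\Sigma Q\Sigma^\top,\;O_\Sigma K\Sigma^\top).$$
It fixes the aligned states, sends $S$ to $\Sigma S\Sigma^\top$, and conjugates $P_Q$ and $P_K$ by $O_\Sigma$. It therefore commutes with (3). It also sends $\delta_{n_0}^v$ to $\delta_{n_0}^{\Sigma v}$ and $\beta_n$ to $\Sigma\beta_n$.

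The linear map $v\mapsto\beta_n(\delta_n^v)$ on $\mathcal H$ thus commutes with every permutation. Hence it equals $\xi_nv$ for a scalar $\xi_n$. Set $\Lambda_n=|\xi_n|$. The cone estimates and (10) give both stated properties of $\Lambda_n$.

**Step 3. Control all linear solutions.** Let $\delta_j$, $j\ge k\ge n_0$, be any linear orbit. Fix $n\ge k$ and put
$$v_n=\beta_n(\delta_n)/\xi_n,\qquad e_j=\delta_j-\delta_j^{v_n}.$$
Then $\beta_n(e_n)=0$. Cone expansion forces $y(e_j)\le x(e_j)/\theta$ for all $k\le j\le n$.

At $j=k$, since $\delta_k^{v_n}$ lies in the smaller cone, this implies
$$\Lambda_k\|v_n\|\le y(\delta_k)+x(\delta_k)/\theta+\tfrac12\Lambda_k\|v_n\|.$$
Thus $\Lambda_k\|v_n\|\lesssim|\delta_k|_k$. For large $n_0$, (10) also gives $x(e_{j+1})\le\sqrt\mu\,x(e_j)$ for $k\le j<n$. Consequently,
$$|e_n|_n\lesssim\mu^{-(n-k)/2}\frac{\Lambda_n}{\Lambda_k}|\delta_k|_k,\qquad |\delta_n|_n\lesssim\frac{\Lambda_n}{\Lambda_k}|\delta_k|_k.\tag{11}$$

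Furthermore, $v_{n+1}-v_n=\beta_{n+1}(\mathcal J_ne_n)/\xi_{n+1}$ has norm $O(|e_n|_n/\Lambda_n)$, which is summable. Hence $v_n$ converges. Its limit is linear in $\delta_{n_0}$ and equals $v$ for $\delta^v_{n_0}$, so this limit map is onto $\mathcal H$.

Each $\det\mathcal J_n$ is analytic in $\eta\in[0,\infty)$, because the aligned gradients are nonzero. It equals one at $\eta=0$. Outside a countable set of learning rates, all $\mathcal J_n$ are therefore invertible. For these rates, the limit $v(V)$ is a surjective linear function of the initial direction $V$. Outside a finite union of hyperplanes, $\operatorname{gap}(v(V))>0$.

**Step 4. Restore the nonlinear terms.** Fix such a $V$, write $v=v(V)$, and let $\delta_n^{\rm lin}$ be its linear orbit. From now on, $\delta_n$ denotes the true deviation. We have $|\delta_n^{\rm lin}|_n\le C_1\Lambda_n$ and $\delta_{n_0}=\rho\delta_{n_0}^{\rm lin}+O(\rho^2)$.

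Suppose $\rho\Lambda_{n-1}\le\epsilon_0$ and, inductively, $|\delta_k|_k\le2C_1\rho\Lambda_k\le1$ for $n_0\le k<n$. Propagate each remainder in (9) using (11). Since $\Lambda_{k+1}\asymp s_k\Lambda_k$ and $\Lambda_k$ grows at least geometrically,
$$|\delta_n-\rho\delta_n^{\rm lin}|_n\lesssim\rho^2\Lambda_n+\sum_{k=n_0}^{n-1}\frac{\Lambda_n}{\Lambda_{k+1}}s_k\rho^2\Lambda_k^2\lesssim\rho^2\Lambda_n\Lambda_{n-1}\le\epsilon_0\rho\Lambda_n.$$
For small $\epsilon_0$, this closes the induction and proves (a).

Consecutive ratios of $a_kg_k$ tend to one. The first estimate in (9) therefore gives
$$\|\delta_n\|\lesssim\rho+\sum_{k=n_0}^{n-1}a_kg_k\rho\Lambda_k\lesssim a_ng_n\rho\Lambda_{n-1}.$$
Together with (5), these bounds imply $\|b_n-\rho\xi_nv\|\le(C\epsilon_0+o(1))\rho\Lambda_n$. For small $\epsilon_0$ and large $n$, the coefficient is at most $\operatorname{gap}(v)/4$. Part (b) follows with $\gamma_0=\operatorname{gap}(v)/2$. ∎

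### C.3 Proof of Proposition 3

*Proof.* Rank the types by $b_n$. For $k\ge n$, set
$$\hat a_k=a_n+\sum_{j=n}^{k-1}\eta\psi_5\Big(\frac{\Gamma_j}{\Gamma_j+\varepsilon_{\rm NS}}\Big),\qquad \ell_k=\frac{\hat a_k}{2a_n}(\log n)^2.$$
Then $\hat a_k\asymp a_k\gtrsim\sqrt k$. Since $a_n\lesssim n$, we have $\hat a_k/a_n\ge\max\{1,c_1\sqrt k/n\}$ for some $c_1>0$. Splitting the following sum at $k=n^4$ gives
$$\sum_{k\ge n}ke^{-\ell_k}=o(n^{-2}).\tag{12}$$

We show by induction that
$$\|A_k-A_n-(\hat a_k-a_n)\hat k\|+\|Q_k-Q_n\|+\|K_k-K_n\|\le n^{-2}.\tag{13}$$
Under (13), $A_k=\hat a_k\hat k+O(1)$ and $\|Q_k\|+\|K_k\|\lesssim u_n$. Hence
$$b_k=\frac{\hat a_k}{a_n}\big(b_n+O(u_n)\big),\qquad \kappa Q_k^\top K_k=O(\log n).$$
For large $n$, equation (1) then gives $S_{yi}-S_{yj}\ge\ell_k$ for every query $y$ whenever $i$ outranks $j$.

In every prompt, the mass outside the highest-ranked type present is thus at most $Te^{-\ell_k}$. Since $\partial\pi_j/\partial S_{yi}=\pi_j(\mathbf 1\{i=j\}-\pi_i)$, we get $\|D\|\lesssim e^{-\ell_k}$. The exact gradient is therefore $O(ke^{-\ell_k})$.

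If the exact gradients vanished, the left side of (13) would remain zero. Since NS5 is Lipschitz, (12) bounds their total contribution by $o(n^{-2})$. This closes the induction and proves summability. Finally, $\ell_k\ge(\log n)^2/2$ and $\ell_k\to\infty$, which gives collapse. ∎

## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 1

*Proof.* Define $\varphi$ by $\psi_5(t)=t\varphi(t^2)$. The quadratic in $t^2$ given by $\psi(t)/t$ has negative discriminant and is positive. Thus $\varphi>0$ on $[0,1]$. The formula for $\mathcal P$ follows from the singular value decomposition.

The map $G\mapsto G/\mathcal N$ takes values in the unit ball and has derivative
$$H\mapsto\frac H{\mathcal N}-\frac{\langle G,H\rangle\,G}{\|G\|\,\mathcal N^2}.$$
This derivative is bounded and extends continuously to zero. Its own derivative is bounded away from the single point $G=0$, uniformly in $G\neq0$, so it is Lipschitz. The remaining claims follow by composition with polynomials and multiplication by the bounded Lipschitz function $1/\mathcal N$. ∎

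### D.2 Proof of Lemma 2

*Proof.* Let $N_i$ count the context tokens of type $i$. Since $N_y\ge1$, the masses
$$\pi_i=\frac{N_it_{yi}}{N_y+\sum_{j\ne y}N_jt_{yj}}\qquad(i\ne y)$$
are analytic near $t=0$. To first order, the excess loss of a prompt is $\frac{\lambda M}{e^\lambda+M-1}\sum_{i\ne y}\pi_i$. Averaging proves (a), with
$$C_F=\frac{\lambda\,\mathbb E[N_i/N_y\mid y]}{e^\lambda+M-1}>0\qquad(i\ne y).$$

At $S=m\Pi$, permutation symmetry and $D\mathbf 1=0$ force $D=-g\Pi$. By [1, Lemma 3], the function $m\mapsto F(m\Pi)$ has strictly negative derivative for every $m\ge0$. This derivative equals $-(M-1)g$, so $g>0$. The asymptotic formula in (b) follows from (a).

For (c), put $X=Y+\mathbf 1b^\top$. Let $\mathcal D(X)$ have zero row sums and off-diagonal entries $e^{X_{yi}-X_{yy}}/M$. By (a), $F-\mathcal L^\star\asymp g$, and $D/g-\mathcal D(X)$ is $O(g)$ in $C^2$ on bounded sets. This difference vanishes at $X=0$. Since $X\mathbf 1=0$,
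$$\mathcal D(X)=-\Pi+X/M+\operatorname{Diag}(\operatorname{diag}X)\,\Pi+O(\|X\|^2).$$

The column sums of the linear part are $2b+\Pi\operatorname{diag}Y=2\zeta$. Also, $\operatorname{diag}X=(I-\Pi/2)\operatorname{diag}Y+\zeta$. Multiplying by $\Pi$ gives the formula for $\bar D$, with
$$\mathcal SY=Y/M+\Pi\operatorname{Diag}\big((I-\Pi/2)\operatorname{diag}Y\big)\Pi.$$
Finally,
$$\langle Y,\mathcal SY\rangle=\frac{\|Y\|^2}M+(\operatorname{diag}Y)^\top(I-\Pi/2)\operatorname{diag}Y\ge\frac{\|Y\|^2}M.\qquad∎$$
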